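# Iterated model averaging for global Fréchet regression

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62R30; secondary 62J02, 60G44

**Keywords:** Asymptotic optimality; Cross-validation; Geodesic convex hull; Global Fréchet regression; Model averaging

**Abstract.** Kurisu and Otsu (2025) combine global Fréchet regressions through a weighted Fréchet mean of their predictions. In a linear space, an average of such averages is again one of them. In a curved space it need not be. This paper asks how many times $M$ models should be averaged, and whether cross-validation can still choose among the results. The responses lie in a regular geodesic ball of a Riemannian manifold, such as a ball in a Hadamard manifold or a spherical cap smaller than a hemisphere. Unless the ball is flat, the worst-case number of layers needed to come within a small fixed tolerance of the best iterated average is $(\ln M)^{1+o(1)}$. For suitable non-nested models, using only $c\ln M$ layers loses an arbitrarily large factor in prediction error. Nevertheless, unpenalized cross-validation over all depths and widths is asymptotically optimal if the fits are uniformly consistent and $\ln M\le n^{1-\gamma}$ for some $\gamma>0$. The main tool is an entropy bound for the geodesic convex hull of $M$ manifold-valued functions.

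## 1. Introduction

Regression with responses in a metric space is now a standard problem, and the global Fréchet regression of Petersen and Müller [15] is its counterpart of least squares. As in the Euclidean case, one usually has several candidate sets of predictors and would like to combine them. Yan et al. [19] studied this for univariate distributions, where averaging is linear in the quantile functions. Kurisu and Otsu [10] defined the model average in a general metric space as a weighted Fréchet mean of the candidate predictions. For a fixed number $M$ of models, they showed that the cross-validated weights are asymptotically as good as the best weights.

In a linear space, this benchmark is the convex hull of the candidates, so nothing is gained by averaging again. The cost of searching the hull is also well understood: for bounded data, $\ln M=o(n)$ suffices (see Juditsky and Nemirovski [6] and Tsybakov [17]). Fréchet means, however, are not associative. Model averages can be averaged again, as in multilayer stacking [18], and this can produce new predictions. Two questions follow. How many layers are needed to exhaust the gain? And does cross-validation overfit when it is offered every layer?

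This paper answers both questions for regular geodesic balls. First, on every such ball that is not flat, the worst-case number of layers is of order $\ln M$, up to a power of $\ln\ln M$. Second, cross-validation over all iterated averages remains asymptotically optimal for uniformly consistent fits, provided $\ln M$ is smaller than $n$ by more than every power of $\ln n$. Thus curvature makes the benchmark of [10] improvable by an arbitrarily large factor, while almost as many models can be combined as in a linear space.

The upper bounds rest on an entropy estimate for geodesic convex hulls in the $n$-fold product of the ball. Sparse approximation of a single Fréchet mean is studied by Boukhateb et al. [2], but an iterated average need not be a single mean. Lytchak and Petrunin [13] showed that, in generic manifolds of dimension at least three, finitely many geodesic steps typically fail to fill a convex hull. Goodwin [5] showed that the closed convex hull of a finite set in a Hadamard space can be noncompact (see also Lytchak [12]), so an upper curvature bound alone gives no entropy bound. We are not aware of an earlier bound that is logarithmic in $M$, polylogarithmic in $n$, and uniform in the depth.

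Section 2 defines the estimator and Section 3 states the results. Section 4 gives an explicit design in which many layers are needed. Section 5 contains the proofs.

## 2. Iterated model averaging estimator

Consider a complete, smooth, finite-dimensional Riemannian manifold with distance $d$, injectivity radius $\iota$, and sectional curvature at most $\kappa>0$. Throughout, $\mathbb Y$ is a fixed closed ball with center $o$ and radius
$$0<r<\tfrac12\min\{\iota,\pi/\sqrt\kappa\}.\tag{1}$$
We call such a ball regular. Every probability measure $\nu$ on $\mathbb Y$ has a unique Fréchet mean $b(\nu)=\arg\min_{y\in\mathbb Y}\int d^2(y,z)\,\nu(dz)$.

Let $\mathcal D_n=\{X_i,Y_i\}_{i=1}^n$ be an independent sample from the law of $(X,Y)$, where $X$ is Euclidean and $Y\in\mathbb Y$. Model $m\in\{1,\dots,M\}$ uses a subvector $X^{(m)}$ with mean $\mu^{(m)}$ and invertible covariance matrix $\Sigma^{(m)}$. The models need not be nested. The $m$th global Fréchet regression is
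$$L^{(m)}(x)=\arg\min_{y\in\mathbb Y}\mathbb E\big[\{1+(x^{(m)}-\mu^{(m)})^\top(\Sigma^{(m)})^{-1}(X^{(m)}-\mu^{(m)})\}\,d^2(Y,y)\big].$$
Let $\hat L^{(m)}$ be its sample version and $\hat L^{(m)}_{-i}$ the version without observation $i$. These are chosen measurably and symmetrically in the observations. The corresponding $M$-tuples are denoted by $\boldsymbol L$, $\hat{\boldsymbol L}$ and $\hat{\boldsymbol L}_{-i}$.

We define classes of averaging rules $a:\mathbb Y^M\to\mathbb Y$ recursively. The class $\mathbb A_0$ consists of the $M$ coordinate maps. The class $\mathbb A_{D+1}$ consists of all maps
$$\boldsymbol y\mapsto b\Big(\sum_j w_j\,\delta_{a_j(\boldsymbol y)}\Big),$$
where the sum is finite, $a_j\in\mathbb A_D$, $w_j\ge0$ and $\sum_jw_j=1$. The rules in $\mathbb A_D$ have depth at most $D$, and we put $\mathbb A=\bigcup_D\mathbb A_D$. The model averages of [10] form $\mathbb A_1$. The weights never depend on the predictors.

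With $(\mathcal X,\mathcal Y)$ an independent copy of $(X,Y)$, define
$$R(a)=\mathbb E[d^2(Y,a(\boldsymbol L(X)))],\qquad \mathrm{FPE}_n(a)=\mathbb E[d^2(\mathcal Y,a(\hat{\boldsymbol L}(\mathcal X)))\mid\mathcal D_n],$$
$$\mathrm{CV}_n(a)=\frac1n\sum_{i=1}^nd^2(Y_i,a(\hat{\boldsymbol L}_{-i}(X_i))).$$
The iterated model averaging estimator is $\hat a(\hat{\boldsymbol L}(x))$, where $\hat a\in\mathbb A$ is any measurable choice with $\mathrm{CV}_n(\hat a)\le\inf_{a\in\mathbb A}\mathrm{CV}_n(a)+1/n$. Neither depth nor width is restricted or penalized. We study the statistical properties of $\hat a$ and do not address its computation.

## 3. Optimality

The law of $(X,Y)$, the models, and their number $M\ge2$ may depend on $n$.

**Assumption 1.** As $n\to\infty$:

**A1.** $\max_md(\hat L^{(m)}(\mathcal X),L^{(m)}(\mathcal X))\xrightarrow{p}0$ and $\max_md(\hat L_{-1}^{(m)}(X_1),L^{(m)}(X_1))\xrightarrow{p}0$.

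**A2.** $(\ln n)^k\ln M/n\to0$ for every fixed $k$.

A1 corresponds to the uniform consistency assumed in [10]. It holds whenever $\ln M=o(n)$ under the following conditions: the predictors and their number per model are uniformly bounded, the eigenvalues of $\Sigma^{(m)}$ are bounded away from zero, and the population minimizers are well separated uniformly in $n$, $m$ and $x$ in the support of $X$. Indeed, Hoeffding's inequality and a union bound over the models and a finite net of $\mathbb Y$ then give uniform convergence of the sample objective functions. A2 holds if $\ln M\le n^{1-\gamma}$ for some $\gamma>0$.

**Theorem 1.** *Let $\mathbb Y$ be a regular ball. Under Assumption 1,*
$$\sup_{a\in\mathbb A}|\mathrm{CV}_n(a)-\mathrm{FPE}_n(a)|\xrightarrow{p}0\quad\text{and}\quad \mathrm{FPE}_n(\hat a)-\inf_{a\in\mathbb A}\mathrm{FPE}_n(a)\xrightarrow{p}0.$$
*If also $\liminf_n\inf_{a\in\mathbb A}R(a)>0$, then*
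$$\frac{\mathrm{FPE}_n(\hat a)}{\inf_{a\in\mathbb A}\mathrm{FPE}_n(a)}\xrightarrow{p}1.$$

**Remark 1.** The proof applies to arbitrary candidates satisfying A1. In that generality, $\ln M=o(n)$ is necessary. To see this, let $X$ be uniform on $N$ points, let the $M=2^N$ candidates be all maps into two points $p\ne p'$, and let $Y=f(X)$ for a uniformly chosen candidate $f$. The oracle has zero error, while every procedure has expected error at least $(1-1/N)^nd^2(p,p')/4$. We do not know whether $\ln M=o(n)$ is sufficient.

The next result determines how many layers are needed.

**Theorem 2.** *Let $\mathbb Y$ be a regular ball.*

*(i) If the curvature vanishes on $\mathbb Y$, then $\mathbb A=\mathbb A_1$.*

*(ii) For each $\varepsilon>0$ there are $k$ and $M_0$, depending only on $\mathbb Y$ and $\varepsilon$, such that for all $M\ge M_0$, all distributions and all candidates,*
$$\inf_{a\in\mathbb A_D}R(a)\le\inf_{a\in\mathbb A}R(a)+\varepsilon\qquad\text{whenever }D\ge(\ln\ln M)^k\ln M.$$

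*(iii) If the curvature does not vanish identically on $\mathbb Y$, there is $c>0$ with the following property. For each $M\ge4$ and $\theta\in(0,1/2]$, there are a finitely supported law of $(X,Y)$ and $M$ non-nested global Fréchet regressions, each with two predictors, such that*
$$0<\inf_{a\in\mathbb A}R(a)\le\theta^2,\qquad\inf_{a\in\mathbb A_D}R(a)\ge\inf_{a\in\mathbb A}R(a)+c\,\theta\quad\text{for all }D\le c\ln M.$$

Taking $\theta=1/2$ shows that the worst-case depth is $(\ln M)^{1+o(1)}$ for every fixed tolerance below $c/2$. Taking $\theta$ small shows that shallow averaging can lose an arbitrarily large factor. In particular, Theorem 1 cannot be obtained by approximating $\mathbb A$ with rules of bounded depth. It follows instead from a geometric result.

**Theorem 3.** *Let $\mathbb Y$ be a regular ball. For each $\varepsilon>0$ there is $k=k(\mathbb Y,\varepsilon)$ with the following property. Let $n\ge3$, $M\ge2$ and $\boldsymbol y_1,\dots,\boldsymbol y_n\in\mathbb Y^M$, and equip*
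$$K=\{(a(\boldsymbol y_1),\dots,a(\boldsymbol y_n)):a\in\mathbb A\}\subset\mathbb Y^n$$
*with the maximum of the $n$ coordinate distances.*

*(i) The logarithm of the $\varepsilon$-covering number of $K$ is at most $(\ln n)^k\ln M$.*

*(ii) Every point of $K$ is within $\varepsilon$ of a point produced by a rule of depth at most $(\ln n)^k\ln M$.*

The closure of $K$ is the closed geodesic convex hull of $M$ points of $\mathbb Y^n$. Part (i) extends to this hull the bound $C\varepsilon^{-2}\ln n\ln M$ for linear convex hulls (see Zhang [21]). The exponent $k$ in our proof grows as $\varepsilon$ decreases, and we claim no rate of convergence in Theorem 1.

**Example 1** (*Spherical data*). Every cap of radius less than $\pi/2$ in $\mathbb S^q$, $q\ge2$, is regular and not flat.

**Example 2** (*Positive-definite matrices*). With the affine-invariant metric, the positive-definite matrices of a fixed size at least two form a Hadamard manifold. Every ball is regular, since $\kappa$ can be taken arbitrarily small, and no ball is flat.

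**Example 3** (*Linear cases*). The Frobenius, Cholesky and univariate Wasserstein spaces considered in [10] are isometric to convex subsets of Hilbert spaces. There $\mathbb A=\mathbb A_1$, so iteration gains nothing.

## 4. An illustration

### 4.1. Data generating process

Choose an interior point of $\mathbb Y$ at which the curvature tensor $\mathrm{Rm}$ is nonzero, and use normal coordinates there. Our convention is that $\langle\mathrm{Rm}(e_1,e_2)e_2,e_1\rangle$ is the sectional curvature for orthonormal $e_1,e_2$. Choose such a pair with $u=\mathrm{Rm}(e_1,e_2)e_2\neq0$. For a small fixed $\rho>0$, put
$$p_0=-\rho e_1,\qquad p_\pm=\rho(e_1\pm2e_2),\qquad y^*=\mathrm{mid}(p_0,\mathrm{mid}(p_+,p_-)),$$
where $\mathrm{mid}$ denotes the geodesic midpoint.

Let $J=\lfloor\log_2M\rfloor$, and index $2^J$ models by $z\in\{-1,1\}^J$. Any remaining models duplicate one of these. Draw $j$ uniformly from $\{1,\dots,J-1\}$ and, independently, a fair sign $\chi(w)$ for each word $w$ of length less than $J$. Set
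$$s_l(z)=\chi(z_1\cdots z_{l-1})z_l,\qquad f_z=\rho\big\{s_j(z)e_1+(1+s_j(z))s_{j+1}(z)e_2\big\}.\tag{2}$$
Given $j$, each $f_z$ equals $p_0,p_+,p_-$ with probabilities $1/2,1/4,1/4$, and so has mean zero in our coordinates.

An observation is generated as follows.

* With probability $\theta$, draw $\boldsymbol f=(f_z)$ from (2) and put $Y=y^*$.
* Otherwise, draw $p$ from $p_0,p_+,p_-$ with the same three probabilities, put $f_z=p$ for all $z$, and put $Y=\exp_p\{-\frac{\theta}{1-\theta}\log_py^*\}$.

Model $z$ uses the predictors $X^{(z)}=(1\{f_z=p_+\},1\{f_z=p_-\})$.

### 4.2. Results

Each model is saturated, so its regression weights are $1\{X^{(z)}=x^{(z)}\}/\mathbb P(X^{(z)}=x^{(z)})$. Hence $L^{(z)}$ is the conditional Fréchet mean of $Y$ given $f_z$. By construction, $\mathbb E[\log_pY\mid f_z=p]=0$, and therefore $L^{(z)}(X)=f_z$. Every rule returns $p$ when all its inputs equal $p$. Thus
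$$R(a)=R_0+\theta\,\mathbb E[d^2(y^*,a(\boldsymbol f))],\qquad R_0=\frac{\theta^2}{1-\theta}\mathbb E[d^2(p,y^*)],\tag{3}$$
where $\boldsymbol f$ has the law (2). For small $\rho$ we have $0<R_0\le\theta^2$.

Let $a^*$ take midpoints along the complete binary tree with leaves $z$. Each node at level $j$ has the value $p_0$ or $\mathrm{mid}(p_+,p_-)$, and siblings have different values. Every node at level $j-1$ or above therefore has the value $y^*$. Hence $a^*(\boldsymbol f)=y^*$ and $R(a^*)=R_0$.

Section 5.3 shows that rules of depth at most $c\ln M$ stay away from $y^*$ in mean square. The sufficient conditions for A1 hold in this design. Consequently, if $\theta$ is fixed, $c\ln M\ge1$ and A2 holds, then
$$\frac{\mathrm{FPE}_n(\hat a)}{\inf_{a\in\mathbb A_1}\mathrm{FPE}_n(a)}\le\frac\theta c+o_p(1).$$

## 5. Technical details

### 5.1. Geometric facts

Fix a slightly larger concentric regular ball $\mathbb Y'$. Constants $C,c>0$ depend only on the geometry and may change from line to line. We use three known facts.

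**G1.** Regular balls are geodesically convex, with unique minimizing geodesics. The Fréchet mean of a measure $\nu$ on such a ball lies in the ball, and is its only point $y$ with $\int\log_yz\,\nu(dz)=0$ [1, Theorem 2.1]. By compactness, $b$ is weakly continuous.

**G2.** The Hessian of $d^2(o,\cdot)$ is at least $c$ times the metric on $\mathbb Y'$, by Hessian comparison.

**G3.** There is a smooth function $\Psi\ge0$ on $\mathbb Y'\times\mathbb Y'$ that is convex along pairs of geodesics and vanishes exactly on the diagonal (Kendall [9]; see also Yokota [20]). For $\kappa=1$, one can take a large integer power of
$$\frac{1-\cos d(y,z)}{\cos d(o,y)\cos d(o,z)-h^2}$$
with $h>0$ small.

By G1 and the tangent-plane inequality for $\Psi$,
$$\Psi(b(\nu),b(\nu'))\le\mathbb E[\Psi(\zeta,\zeta')]\quad\text{whenever }\zeta\sim\nu,\ \zeta'\sim\nu'.\tag{4}$$
Induction gives $\Psi(a(\boldsymbol y),a(\boldsymbol y'))\le\max_m\Psi(y_m,y'_m)$. Hence there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$, independent of $M$, such that
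$$d(a(\boldsymbol y),a(\boldsymbol y'))\le\omega\big(\max_md(y_m,y_m')\big)\quad\text{for all }a\in\mathbb A.\tag{5}$$
The rules with rational weights are countable and dense, so the suprema below are measurable.

### 5.2. Proof of Theorem 3

We represent an iterated average as the starting point of a manifold-valued martingale, an idea that goes back to Émery and Mokobodzki [4] and Kendall [8]. We then show that the whole path of this martingale has a short approximate description.

**Reduction to midpoints.** Let $K_0\subset K$ be produced by the rules that use only midpoints. Its closure $\bar K_0$ is geodesically convex in the Riemannian product $\mathbb Y^n$. Given $z_j\in\bar K_0$ and weights $w_j$, let $z$ minimize over $\bar K_0$ the weighted sum of squared product distances to the $z_j$. Put $v=\sum_jw_j\log_zz_j$.

Moving toward $z_j$ cannot decrease the objective, so $\langle v,\log_zz_j\rangle\le0$. Averaging over $j$ gives $v=0$. By G1, $z$ is the coordinatewise Fréchet mean. Hence $K\subset\bar K_0$, and it suffices to treat $K_0$.

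**The martingales.** Use normal coordinates at $o$. Then $\mathbb Y$ and $\mathbb Y'$ are Euclidean balls, the Euclidean distance is comparable to $d$, and the Christoffel symbols $\Gamma$ are bounded and Lipschitz. A continuous semimartingale $U$ is a $\Gamma$-martingale if
$$U+\tfrac12\int\Gamma(U)(dU,dU)$$
is a local martingale. In that case $h(U)-\frac12\int\mathrm{Hess}\,h(dU,dU)$ is a local martingale for every smooth $h$ [3]. In particular, $\Psi(U,U')$ is a submartingale for any two $\Gamma$-martingales in $\mathbb Y'$.

A *configuration* consists of $n$, $M$, the inputs $\boldsymbol y_i$, and finitely many midpoint rules $a_1,\dots,a_Q$. Write these rules as complete binary trees of a common depth $J\ge1$, with leaves labeled in $\{1,\dots,M\}$.

Let $I$ be uniform on $\{1,\dots,Q\}$, and let $W$ be an independent Brownian motion on $[0,1]$. We use the augmented filtration $(\mathcal F_t)$ generated by $I$ and $W$, in which all martingales are continuous. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, where $t$ may be a stopping time. Descend tree $I$, choosing the $j$th branch by the sign $\beta_j$ of the increment of $W$ on $[(j-1)/J,j/J]$. Let $Z$ be the label reached.

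For $s\in[0,1]$ and $i\le n$, evaluate the nodes of the tree at the input $s\boldsymbol y_i$. During the $j$th time interval, put $\xi^s_t(i)=g(\mathbb E_t\beta_j)$, where $g:[-1,1]\to\mathbb Y$ is the geodesic between the values at the two children of the current node. Then $\xi^s(i)$ is a $\Gamma$-martingale with
$$\xi^s_0(i)=a_I(s\boldsymbol y_i),\qquad\xi^s_1(i)=sy_{i,Z}.$$
Each $\xi_t^s(i)$ is the value at $s\boldsymbol y_i$ of a random rule that does not depend on $s$. By (5), $s\mapsto\xi^s$ is uniformly continuous in the supremum norm, with a modulus independent of the configuration.

Let $[U]_\sigma^\tau$ denote the scalar quadratic variation of $U$ on $[\sigma,\tau]$. For $\xi=\xi^s(i)$ and stopping times $\sigma\le\tau$, G2 and Itô's formula give
$$\mathbb E_\sigma[\xi]_\sigma^1\le C,\qquad\mathbb E_\sigma|\xi_\tau-\xi_\sigma|^2\le C\,\mathbb E_\sigma[\xi]_\sigma^\tau.\tag{6}$$

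**Short descriptions.** A *step process* $S$ is an adapted, right-continuous, piecewise constant process with values in a countable set and finitely many jumps. Its *history* $\bar S_t$ is the list of its successive values up to time $t$, without the jump times. With $H$ denoting Shannon entropy, put
$$\mathrm{cost}(S)=H(\bar S_1)+\mathbb E[\text{number of jumps of }S].$$
A deterministic function of $\bar S_t$ is a step process of no greater cost. Moreover,
$$\mathrm{cost}(S,S')\le3\{\mathrm{cost}(S)+\mathrm{cost}(S')\},$$
because two histories with $N$ jumps in total can be interleaved in at most $3^N$ ways, allowing ties.

All processes below are families indexed by the configuration. A step process is *cheap* if its cost is at most $(\ln n)^k\ln M$ for some $k$ independent of the configuration. Since $\ln n\ge\ln3>1$, constant factors can be absorbed into $k$. In particular, a pair of cheap processes is cheap.

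A process $U=(U_t(i))_{i\le n}$ is *compressible* if, for each $\delta>0$, there is a cheap $\hat U$ with $\sup_{t,i}|U_t(i)-\hat U_t(i)|\le\delta$ almost surely. Compressibility passes to limits that are uniform in time, outcome, coordinate and configuration. If $U$ takes values in $\mathbb Y$ or $\mathbb Y'$, Euclidean projection lets us assume the same of $\hat U$.

The first lemma adapts the multiplicative-weights argument of [11, 21] to a filtration.

**Lemma 1.** *Let $S$ be cheap, and let $\phi$ be a deterministic function bounded independently of the configuration. Then $U_t(i)=\mathbb E_t\,\phi(i,\bar S_t,\bar S_1)$ is compressible.*

**Proof.** By treating components separately and rescaling, assume that $\phi$ takes values in $[-1,1]$. The process $U$ is right-continuous, since it is a continuous martingale between jumps of $S$.

We maintain a distribution $\pi$ on histories, initially the law of $\bar S_1$, and put
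$$\hat U_t(i)=\sum_h\pi(h)\phi(i,\bar S_t,h).$$
Whenever $|U_t(i)-\hat U_t(i)|\ge\delta$ for some $i$, take the least such $i$, and let $e$ be the sign of $U_t(i)-\hat U_t(i)$. Multiply $\pi(h)$ by $\exp\{e\delta\phi(i,\bar S_t,h)\}$ and renormalize. Repeat at the same instant if necessary.

By Hoeffding's lemma, the logarithm of the normalizing constant is at most $e\delta\hat U_t(i)+\delta^2/2$. Each update therefore increases $\ln\pi(\bar S_1)$, in conditional expectation, by at least
$$e\delta\{U_t(i)-\hat U_t(i)\}-\delta^2/2\ge\delta^2/2.$$
The quantity $\ln\pi(\bar S_1)$ starts with expectation $-H(\bar S_1)$ and is never positive. Stopping after $l$ updates and letting $l\to\infty$ shows that the expected number of updates is at most $2H(\bar S_1)/\delta^2$. In particular, the construction terminates, and $\hat U$ is within $\delta$ of $U$.

Given $\bar S_1$, the history of $\hat U$ is determined by a word listing the updates $(i,e)$, the jumps of $S$, and separators between distinct instants. This word has $2n+2$ possible letters, so its entropy is at most $(1+\mathbb E[\text{length}])\ln(2n+3)$. For $\delta\le1$, it follows that
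$$\mathrm{cost}(\hat U)\le C\delta^{-2}\{1+\mathrm{cost}(S)\}\ln n.\qquad\square$$

Let $B$ be a $\mathbb Y^n$-valued step process. For each coordinate $i$ and $t<1$, let $\tau_t$ be the first jump time of $B(i)$ after $t$, or $1$ if there is none. These times divide $[0,1)$ into *blocks*, which depend on $i$. We suppress $i$ from the notation.

The second lemma solves the martingale equation inside each block. It uses a contraction argument as in Tevzadze [16] and level-crossing Riemann sums as in Karandikar [7].

**Lemma 2.** *There is $\rho_0>0$, depending only on the geometry, with the following property. Let $B$ be cheap and $\mathbb Y^n$-valued. Let $V$ be bounded, adapted, right-continuous and compressible, with $|V_{\tau_t}-B_t|\le\rho_0$ for all $t<1$ and all $i$. Then there is a right-continuous, compressible, $(\mathbb Y')^n$-valued process $TV$ such that $(TV)_1=V_1$ and, on each block $[\sigma,\tau)$, $TV$ is a $\Gamma$-martingale with left limit $V_\tau$ at $\tau$.*

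**Proof.** Put $U^j_1=V_1$ for all $j$. For $t<1$, put $U^0_t=B_t$ and
$$U_t^{j+1}=\mathbb E_t\Big[V_{\tau_t}+\tfrac12\int_t^{\tau_t}\Gamma(U^j)(dU^j,dU^j)\Big].\tag{7}$$
Integrals and quadratic variations on a block use the continuous extension to its right endpoint.

*Convergence.* Let $\|U\|$ be the essential supremum of $|U_t|$ and $(\mathbb E_t[U]_t^{\tau_t})^{1/2}$ over all coordinates and stopping times $t<1$. Suppose that on a block ending at $\tau$ we have
$$F_t=\mathbb E_t[\zeta+A_\tau-A_t],\qquad|\zeta|\le\beta,\qquad\mathbb E_t\int_t^\tau|dA|\le\alpha,$$
where $\zeta$ is $\mathcal F_\tau$-measurable and $A$ is continuous and adapted. Then $|F|\le\alpha+\beta$, and Itô's formula gives $\mathbb E_t[F]_t^\tau\le\beta^2+2\alpha(\alpha+\beta)$. Thus such bounds on all blocks imply $\|F\|\le2(\alpha+\beta)$.

If $\|U^j-B\|\le4\rho_0$, this gives $\|U^{j+1}-B\|\le2\rho_0+C\rho_0^2$. For differences of iterates, $\beta=0$, and the Kunita–Watanabe inequality gives
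$$\|U^{j+1}-U^j\|\le C(\rho_0+\rho_0^2)\|U^j-U^{j-1}\|.$$
For small $\rho_0$, the iterates therefore stay within $4\rho_0$ of $B$, remain in $\mathbb Y'$, and converge geometrically. On each block, their martingale parts converge in $L^2$ and their drifts converge in expected variation. The limit $TV$ is a fixed point of (7), and hence has the stated martingale property.

*Compressibility.* It remains to show that each iterate is compressible. This is clear for $U^0$. Suppose it holds for $U=U^j$. On each block, $U$ is a martingale plus a drift $A$, and
$$\mathbb E_t\Big\{[U]_t^{\tau_t}+\int_t^{\tau_t}|dA|\Big\}\le C.\tag{8}$$
Fix $0<\eta\le1/4$. Take cheap processes $\hat U$ within $\eta^2$ of $U$ and $\hat V$ within $\eta$ of $V$. Then $S_t=(B_t,\hat U_t,\hat V_t,1\{t=1\})$ is cheap.

Fix $i$ and $t<1$, and put $\sigma_0=t$. Let $\sigma_{l+1}$ be the first later time at which $|\hat U-\hat U_{\sigma_l}|\ge\eta$, or $\tau_t$ if this does not happen before $\tau_t$. Let $N$ be the first index with $\sigma_N=\tau_t$. Write $\Delta_l$ for increments over $[\sigma_l,\sigma_{l+1}]$, using left limits of $U$ and $\hat U$ at $\tau_t$.

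On the $l$th interval, $|U-U_{\sigma_l}|\le2\eta$. Also $|\Delta_lU|\ge\eta/2$ for $l<N-1$. With $[U,U]$ the matrix of covariations, Itô's formula gives
$$\big|\mathbb E_{\sigma_l}\{(\Delta_lU)^{\otimes2}-\Delta_l[U,U]\}\big|\le C\eta\,\mathbb E_{\sigma_l}\int_{\sigma_l}^{\sigma_{l+1}}|dA|.\tag{9}$$
Summing and using (8), we obtain $\mathbb E_{\sigma_l}(N-l)\le C\eta^{-2}$ on $\{l<N\}$. Since $N^2\le2\sum_{l<N}(N-l)$, it follows that $\mathbb E_tN^2\le C\eta^{-4}$.

Now put
$$\Xi=\sum_{l<N}\Gamma(\hat U_{\sigma_l})(\Delta_l\hat U,\Delta_l\hat U).$$
Replacing $\Delta_l\hat U$ by $\Delta_lU$ changes each term by $O(\eta^3)$. Together with (8), (9) and the Lipschitz property of $\Gamma$, this shows that
$$\Big|\mathbb E_t\,\Xi-\mathbb E_t\int_t^{\tau_t}\Gamma(U)(dU,dU)\Big|\le C\eta.$$
Moreover, $|\Xi|\le C\eta^2N$, so $\mathbb E_t|\Xi|^2\le C$. Projecting $\Xi$ onto the ball of radius $1/\eta$ gives a variable $\Xi'$ with $|\mathbb E_t(\Xi-\Xi')|\le C\eta$.

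The variable $\hat V_{\tau_t}+\Xi'/2$ is a bounded function of $(i,\bar S_t,\bar S_1)$, because its definition uses only the order of the successive values of $S$. At $t=1$ we use $\hat V_1$ instead. By Lemma 1, its conditional expectation is a compressible process. This process is within $C\eta$ of $U^{j+1}$, simultaneously for all $t$ by right-continuity. Since $\eta$ is arbitrary, $U^{j+1}$ is compressible. $\square$

The third lemma removes the restriction to small blocks by continuation in $s$.

**Lemma 3.** *The process $\xi^1$ is compressible.*

**Proof.** For $\lambda>0$, put $\psi=\max\{\Psi(y,z):y,z\in\mathbb Y',\ |y-z|\le4\lambda\}$. Choose $\lambda\le\rho_0/8$ so small that $\Psi(y,z)\le\psi$ implies $|y-z|\le\rho_0/2$. Then choose an integer $G$, independent of the configuration, such that $|\xi^s-\xi^{s'}|\le\lambda/2$ whenever $|s-s'|\le1/G$.

The process $\xi^0$ is constant. It therefore suffices to show that compressibility of $\xi^{s-1/G}$ implies that of $\xi=\xi^s$.

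By hypothesis, there is a cheap $\mathbb Y^n$-valued process $\hat\xi$ within $\lambda$ of $\xi$. Start $B(i)$ at $\hat\xi_0(i)$, and reset it to $\hat\xi_t(i)$ whenever the two differ by at least $3\lambda$. Then $B$ is cheap and $|B-\xi|\le4\lambda$. Between consecutive resets, $\xi(i)$ moves by at least $\lambda$.

For a fixed $i$, let $N_t$ be the number of blocks meeting $[t,1)$. Then $N_1=0$ and $N_{\tau_t}=N_t-1$. By (6),
$$\mathbb E_tN_t\le2+C\lambda^{-2}.\tag{10}$$

Put $V^0=B$ on $[0,1)$ and $V^0_1=\xi_1$. This process is cheap, because $\xi_1$ is a function of $Z$ and $H(Z)\le\ln M$. We show by induction that $V^{l+1}=TV^l$ is well defined and that
$$\Psi(V^l_t,\xi_t)\le\psi\,\mathbb P_t(N_t>l).\tag{11}$$
The case $l=0$ follows from the definition of $\psi$. If (11) holds for $l$, then continuity of $\xi$ gives
$$|V^l_{\tau_t}-B_t|\le|V^l_{\tau_t}-\xi_{\tau_t}|+|\xi_{\tau_t}-B_t|\le\rho_0/2+4\lambda\le\rho_0.$$
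So Lemma 2 applies, and $V^{l+1}$ is compressible. For $t<1$, the submartingale property on the current block yields
$$\Psi(V_t^{l+1},\xi_t)\le\mathbb E_t\Psi(V^l_{\tau_t},\xi_{\tau_t})\le\psi\,\mathbb P_t(N_{\tau_t}>l)=\psi\,\mathbb P_t(N_t>l+1).$$
At $t=1$ both sides vanish. This proves (11).

By (10), (11) and Markov's inequality, $V^l\to\xi$ uniformly, at a speed independent of the configuration. Hence $\xi$ is compressible. $\square$

**Proof of Theorem 3.** Write $\xi=\xi^1$. For small $\delta>0$, Lemma 3 gives a step process $\hat\xi$ within $\delta$ of $\xi$, with cost at most $\Lambda=(\ln n)^k\ln M$. Here $k$ depends only on $\mathbb Y$ and $\delta$.

(i) Let $a_1,\dots,a_Q$ produce points of $K_0$ that are pairwise more than $2\delta$ apart in the maximum of the Euclidean coordinate distances. Then $\hat\xi_0$ determines $I$, so $\ln Q=H(I)\le\Lambda$. This bounds the packing numbers of $K_0$, and hence the covering numbers of $K$.

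(ii) Take $Q=1$, so that $\xi_0$ is a given point of $K_0$. Let $t_0=0$, let $t_j$ be the $j$th jump time of $\hat\xi$, and put $t_j=1$ after the last jump. Then $\mathbb P(t_D<1)\le\Lambda/D$. On $[t_j,t_{j+1}]$, every coordinate of $\xi$ stays within $2\delta$ of its initial value.

Fix a coordinate. Let $b_j$ be the Fréchet mean of the conditional law of $\xi_{t_{j+1}}$ given $\mathcal F_{t_j}$. The covariant Hessian of $z\mapsto\log_yz$ vanishes at $z=y$, and so is $O(d(y,z))$. By Itô's formula,
$$|\mathbb E_{t_j}\log_{\xi_{t_j}}\xi_{t_{j+1}}|\le C\delta\,\mathbb E_{t_j}[\xi]_{t_j}^{t_{j+1}}.$$
The conditional Fréchet function is uniformly strongly convex on the ball of radius $C\delta$ around $\xi_{t_j}$, and this ball contains $b_j$ by G1. Therefore
$$d(\xi_{t_j},b_j)\le C\delta\,\mathbb E_{t_j}[\xi]_{t_j}^{t_{j+1}}.\tag{12}$$

Let $K_l'$ be the closure of the part of $K$ produced by $\mathbb A_l$. Put $\zeta_D=(y_{i,Z})_{i\le n}$ if $t_D=1$, and $\zeta_D=(y_{i,1})_{i\le n}$ otherwise. Recursively, let $\zeta_j$ be the coordinatewise Fréchet mean of the conditional law of $\zeta_{j+1}$ given $\mathcal F_{t_j}$. Approximation by finitely supported laws shows that $\zeta_j\in K'_{D-j}$. In particular, $\zeta_0$ is a deterministic point of $K'_D$.

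In each coordinate, (4), (12) and the Lipschitz property of $\Psi$ give
$$\Psi(\xi_{t_j},\zeta_j)\le\mathbb E_{t_j}\Psi(\xi_{t_{j+1}},\zeta_{j+1})+C\delta\,\mathbb E_{t_j}[\xi]_{t_j}^{t_{j+1}}.$$
Summing and using (6), we obtain $\Psi(\xi_0,\zeta_0)\le C\Lambda/D+C\delta$. Take $D=\lceil\Lambda/\delta\rceil$ with $\delta$ small, and enlarge $k$. The conclusion follows from G3. $\square$

### 5.3. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $R_n(a)=n^{-1}\sum_id^2(Y_i,a(\boldsymbol L(X_i)))$. The loss is bounded by $4r^2$ and is $4r$-Lipschitz in the prediction. Apply symmetrization, then Theorem 3(i) conditionally on the sample, and then the maximal inequality for finitely many Rademacher sums. For each $\varepsilon>0$, this gives
$$\mathbb E\sup_{a\in\mathbb A}|R_n(a)-R(a)|\le C\varepsilon+C\sqrt{(\ln n)^{k(\mathbb Y,\varepsilon)}\ln M/n}.\tag{13}$$
By A2, the left side tends to zero. By (5) and exchangeability,
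$$\mathbb E\sup_a|\mathrm{CV}_n(a)-R_n(a)|\le4r\,\mathbb E\,\omega\big(\max_md(\hat L^{(m)}_{-1}(X_1),L^{(m)}(X_1))\big),$$
$$\mathbb E\sup_a|\mathrm{FPE}_n(a)-R(a)|\le4r\,\mathbb E\,\omega\big(\max_md(\hat L^{(m)}(\mathcal X),L^{(m)}(\mathcal X))\big).$$
Both bounds tend to zero by A1, which proves the first assertion. The second follows from the definition of $\hat a$. The third follows because $\inf_a\mathrm{FPE}_n(a)=\inf_aR(a)+o_p(1)$. $\square$

**Proof of Theorem 2(i) and (ii).** A flat regular ball is isometric to a Euclidean ball, which gives (i).

For (ii), take $n=\lceil(\ln M)^2\rceil$. For large $M$, (13) shows that some sample satisfies $\sup_a|R_n(a)-R(a)|\le C\varepsilon$. Given $a\in\mathbb A$, Theorem 3(ii) provides a rule $a'$ whose predictions on this sample are within $\varepsilon$ of those of $a$. Hence $R(a')\le R(a)+C\varepsilon$. For large $M$, the depth of $a'$ is at most $(\ln n)^k\ln M\le(\ln\ln M)^{k+1}\ln M$. Rescaling $\varepsilon$ completes the proof. $\square$

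For (iii), we use the coordinates of Section 4. Write $a\in\mathbb A_D$ as a tree of depth $D$, and descend it at random with the weights as transition probabilities. Let $Z$ be the final label, and let $\mathbb E_t$ now denote conditioning on the first $t$ steps. Expansions of a single Fréchet mean are given by Pennec [14]. We need one whose remainder does not grow with the depth.

**Lemma 4.** *Let $|y_m|\le3\rho$ for all $m$, and put $V_t=\mathbb E_ty_Z$. As $\rho\to0$, uniformly in $M$, $D$, $a$ and $\boldsymbol y$,*
$$a(\boldsymbol y)=V_0+\frac13\sum_{t=1}^D\mathbb E[\mathrm{Rm}(V_{t-1},V_t)V_t]+O(\rho^4).$$

**Proof.** Let $\xi_t$ be the value at the node reached after $t$ steps. By G1, $|\xi_t|\le3\rho$ and $\mathbb E_{t-1}\log_{\xi_{t-1}}\xi_t=0$.

In normal coordinates, $\Gamma(y)(v,v)=\frac23\mathrm{Rm}(y,v)v+O(|y|^2|v|^2)$. The map $\exp_y(v)-y-v$ vanishes at $y=0$ and vanishes to second order at $v=0$. Hence, for $|y|,|v|\le C\rho$,
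$$\exp_y(v)=y+v-\tfrac13\mathrm{Rm}(y,v)v+O(\rho^2|v|^2).$$
Writing $\Delta\xi_t=\xi_t-\xi_{t-1}$ and $\alpha_t=\mathbb E_{t-1}\Delta\xi_t$, we obtain
$$\alpha_t=-\tfrac13\mathbb E_{t-1}[\mathrm{Rm}(\xi_{t-1},\Delta\xi_t)\Delta\xi_t]+O(\rho^2\,\mathbb E_{t-1}|\Delta\xi_t|^2).\tag{14}$$
In particular, $|\alpha_t|\le C\rho\,\mathbb E_{t-1}|\Delta\xi_t|^2$. For small $\rho$, it follows that
$$\mathbb E_{t-1}|\xi_t|^2-|\xi_{t-1}|^2\ge\tfrac12\mathbb E_{t-1}|\Delta\xi_t|^2.$$
Thus $\mathbb E_s\sum_{t>s}|\Delta\xi_t|^2\le C\rho^2$ and $\mathbb E_s\sum_{t>s}|\alpha_t|\le C\rho^3$.

The difference $F_s=\xi_s-V_s=-\mathbb E_s\sum_{t>s}\alpha_t$ therefore satisfies $|F_s|\le C\rho^3$. Since $F_D=0$,
$$\mathbb E\sum_t|\Delta F_t|^2=-|F_0|^2-2\,\mathbb E\sum_t\langle F_{t-1},\alpha_t\rangle\le C\rho^6.$$
Sum (14) over $t$ and take expectations. The remainders contribute $O(\rho^4)$. By the Cauchy–Schwarz inequality, replacing $\xi$ by $V$ in the curvature terms costs $O(\rho^5)$. Finally, antisymmetry of $\mathrm{Rm}$ and the martingale property give
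$$\mathbb E[\mathrm{Rm}(V_{t-1},\Delta V_t)\Delta V_t]=\mathbb E[\mathrm{Rm}(V_{t-1},V_t)V_t].$$
Since $a(\boldsymbol y)=V_0+F_0$, the lemma follows. $\square$

**Proof of Theorem 2(iii).** Use the design of Section 4. Applying Lemma 4 to the two-layer rule that defines $y^*$ gives
$$y^*=\tfrac23\rho^3u+O(\rho^4).\tag{15}$$

Let $\boldsymbol f$ have the law (2). We claim that, for any three leaves $z^1,z^2,z^3$,
$$\big|\mathbb E[\mathrm{Rm}(f_{z^1},f_{z^2})f_{z^3}]\big|\le C\rho^3/(J-1).\tag{16}$$
Condition on $j$. If two leaves have a common prefix of length at least $j+1$, their values are equal. If their longest common prefix has length at most $j-2$, their values use disjoint sets of signs. For all but at most six values of $j$, each of the three pairs falls into one of these two cases.

For such a $j$, either all three values are equal, or one of them has mean zero and is independent of the other two jointly. In the first case the conditional expectation vanishes by antisymmetry, and in the second by trilinearity. The remaining values of $j$ have probability at most $6/(J-1)$. This proves (16).

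For $a\in\mathbb A_D$, each of the $D$ summands in Lemma 4 is a convex combination of terms $\mathrm{Rm}(f_{z^1},f_{z^2})f_{z^3}$, with coefficients depending only on $a$. Also, $V_0$ is a fixed convex combination of the $f_z$, and so has mean zero. Taking expectations over $\boldsymbol f$ and using (16) gives
$$|\mathbb E[a(\boldsymbol f)]|\le C\rho^3D/(J-1)+C\rho^4.$$
Fix $\rho$ small, independently of $M$ and $\theta$, and then choose $c$ small. By (15), every $a\in\mathbb A_D$ with $D\le c\ln M$ satisfies
$$|\mathbb E[a(\boldsymbol f)]-y^*|\ge\rho^3|u|/3.$$
By Jensen's inequality, $\mathbb E[d^2(y^*,a(\boldsymbol f))]$ is bounded below by a positive constant depending only on the geometry. The assertion now follows from (3) and $R(a^*)=R_0$, after decreasing $c$ if necessary. $\square$
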